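# Sweep Coverage of Multi-agent Systems Without Workload Memory: Rigidity and a Factor-$n$ Loss for Lipschitz Nearest-Neighbor Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what workload memory contributes to distributed sweep coverage. A team of $n$ agents partitions a rectangle of unknown workload density with bars of zero length. We consider time-invariant, locally Lipschitz laws in which each bar receives workload data from its two adjacent subregions, the bars keep a positive distance, and their mean lateral speed is limited. It is shown that memory is not needed to keep the sweep time error bounded in the length of the region. However, every memoryless law with this property is exactly linear in the current workload rates on its reachable set. This rigidity yields a lower bound on the error that does not decrease with $n$, and a simple law attains it up to a constant factor. With memory, the optimal error is smaller by a factor of order $n$. All bounds have absolute constants and hold for every team size and density contrast.

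**Keywords:** sweep coverage, multi-agent system, workload memory, lower bound

## 1 Introduction

Coverage is one of the basic tasks in the cooperative control of multi-agent systems, and it is usually handled by assigning a subregion to each agent [1, 2]. In sweep coverage of an uncertain region, the subregions must be formed while the workload is still being discovered. The team then finishes later than it would with a perfectly balanced partition. This delay is called the time error.

Zhai and Hong [3] bound the time error of an algorithm that balances the workload stripe by stripe, and [4] treats discrete time and general topologies. In [5], Zhai replaces the stripes by partition bars that travel along the region. Each bar is driven by the *workload memory*, that is, by the total workloads assigned so far to its two adjacent subregions. The memory is introduced to stop the error from accumulating. The resulting estimate stays bounded in the length of the region for bars of positive length, but becomes proportional to it as the bars shrink [5, Remark 3.2]. These results are upper bounds for particular algorithms. They do not tell whether memory is necessary, or how much it can gain.

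A similar question has been studied for distributed averaging and load balancing, where one step of memory accelerates diffusion [6]. The closest result to ours is due to Olshevsky and Tsitsiklis [7]. They prove that differentiable averaging rules with one scalar state per node need time of order at least $n^2$ on a line, by linearizing at consensus. In sweep coverage the density can hold the bars far from any given equilibrium, so the law must be understood on its whole reachable set.

This paper answers both questions for a rectangle and bars of zero length. The laws considered are time-invariant and locally Lipschitz, read the workload data of two adjacent subregions, keep the bars apart, and obey a limit on the mean lateral speed. Within this class, the contributions are as follows.

1. We prove a rigidity theorem. If the error of a memoryless law is bounded in the length of the region, then the workload imbalance is a function of the bar positions. Moreover, the law is linear in the workload rates, with positive gains, on its reachable set.
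2. We deduce a lower bound for all memoryless laws that is independent of $n$. A constant-gain law attains it up to an absolute factor, so the error need not accumulate without memory.
3. We show that workload memory reduces the optimal error by a factor of order $n$, and by no more.

The rigidity proof adapts the classical Gottschalk–Hedlund argument [8] to storage functions in the sense of Willems [9], and it composes flows as in Krener's accessibility theorem [10]. The constant-gain law is the balancing rule of [3, 11], applied to a moving cross-section instead of a fixed set.

Section 2 sets up the problem and the two classes of laws. Section 3 contains the results and proofs. Section 4 works out two examples, and Section 5 concludes.

## 2 Problem Formulation

Let $\Omega=[0,W]\times[0,l]$, let $n\ge2$, and write $\mathcal I_k=\{1,\dots,k\}$. As in [5], the partition bars move upward at a common constant speed, and their paths separate the subregions. We choose the unit of time so that this speed is $1$. The bars have length zero (see Remark 3.3), and their lateral positions obey

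$$
\dot x_i=u_i,\qquad x_i(0)=x_i^*:=iW/n,\qquad i\in\mathcal I_{n-1}, \tag{1}
$$

with $x_0=0$ and $x_n=W$. Put $w_i=x_i-x_{i-1}$, $w^*=W/n$ and $\xi_i=x_i-x_i^*$, with $\xi_0=\xi_n=0$. Let $\mathcal X\subset\mathbb R^{n-1}$ be the open set on which all widths $w_i$ are positive.

**Assumption 2.1.** The workload density $\rho$ is measurable and satisfies $a\le\rho\le b$, where $0<a<b$ are given.

The *workload rate* and the *workload memory* of agent $i$ are

$$
r_i(t)=\int_{x_{i-1}(t)}^{x_i(t)}\rho(x,t)\,dx,\qquad m_i(t)=\int_0^t r_i(\tau)\,d\tau .
$$

Let $z_i=m_i-\frac1n\sum_jm_j$. Every agent sweeps at rate $\sigma$. Following [5, Remark 3.3], we suppose that sweeping lags behind the partition. The difference between the actual and the optimal sweep time is then

$$
\Delta T=\frac1\sigma\max_{i\in\mathcal I_n}z_i(l).
$$

**Definition 2.1.** A *law* has the form $u_i=\varphi_i(x,r_i,r_{i+1},m_i,m_{i+1})$, where each $\varphi_i$ is locally Lipschitz on $\mathcal X\times\mathbb R^4$. It is *memoryless* if no $\varphi_i$ depends on $m_i$ or $m_{i+1}$.

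A law may differ from bar to bar and may use the positions of all bars. It does not depend on $t$ or $l$. The rule $u_i=\kappa(m_{i+1}-m_i)$ of [5] has this form.

**Definition 2.2.** Fix $s>0$. A law is *admissible* if there is $\omega>0$ such that, for every density on $[0,W]\times[0,\infty)$, the solution of (1) exists for all $t\ge0$, all widths stay at least $\omega$, and

$$
\frac1n\sum_{i=1}^{n-1}|u_i(t)|\le s\quad\text{for almost all }t. \tag{2}
$$

The margin $\omega$ may be arbitrarily small and enters none of our bounds.

**Definition 2.3.** The *worst-case error* of an admissible law is
$$E(\varphi)=\sup_{l,\rho}\ \max_i z_i(l)=\sup_{l,\rho}\ \sigma\Delta T .$$
Its infimum over admissible memoryless laws is $E_0$. Its infimum over all admissible laws is $E_{\rm mem}$.

The results are expressed through

$$
\rho_0=\frac{a+b}2,\qquad \delta=\frac{b-a}{b+a},\qquad Q=\frac{\delta\,(b-a)\,W^2}{s}.
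$$

The upper bounds use the memoryless law

$$
u_i=\gamma\,(r_{i+1}-r_i) \tag{3}
$$

and the following modification of the rule of [5]:

$$
u_i=s\operatorname{sat}\big(\kappa(q_{i+1}-q_i)\big),\qquad q_i=m_i+\alpha w_i . \tag{4}
$$

Here $\gamma,\kappa,\alpha>0$, and $\operatorname{sat}$ is the projection onto $[-1,1]$.

Let $D:\mathbb R^n\to\mathbb R^{n-1}$ be the surjective map $(Dr)_i=r_{i+1}-r_i$. We will use the decomposition

$$
r=\rho_0w+g,\qquad \|g\|_1\le g_0:=\tfrac12(b-a)W, \tag{5}
$$

and the numbers

$$
k_i=\min\{i,n-i\},\qquad \sum_{i=1}^{n-1}k_i=\lfloor n^2/4\rfloor\ge\tfrac29n^2 . \tag{6}
$$

## 3 Main Results

We begin with four lemmas. In the first three, $\varphi$ is a fixed admissible memoryless law with $E(\varphi)<\infty$.

It is convenient to regard the density as a control input. For a measurable $\theta:[0,\infty)\to[a,b]^n$, we call a solution of

$$
\dot x=\varphi(x,r),\qquad r_i=\theta_i(t)\,w_i(x)
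$$

a *trajectory*. Thus the rate vector can be chosen freely in the box $B(x)=\prod_i[aw_i,bw_i]$. The trajectories from $x^*$ are exactly the motions produced by densities. Indeed, a density gives $\theta_i=r_i/w_i$. Conversely, a trajectory is the unique motion for the density that equals $\theta_i(t)$ on $[x_{i-1}(t),x_i(t))\times\{t\}$.

Call a set *invariant* if no trajectory starting in it leaves it. Let $\mathcal R$, the *reachable set*, be the closure of the set of points visited by trajectories from $x^*$. By admissibility, $\mathcal R$ is a compact subset of $\mathcal X$.

A trajectory from a visited point continues a trajectory from $x^*$. For fixed $\theta$, trajectories depend continuously on their initial points. Hence $\mathcal R$ is invariant, and the following two bounds pass from the visited points to all of $\mathcal R$.

First, (2) applied at the start of a constant input gives

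$$
\|\varphi(x,r)\|_1\le ns,\qquad x\in\mathcal R,\ r\in B(x). \tag{7}
$$

Second, $z_i\le E(\varphi)$ and $\sum_iz_i=0$ imply $\|Dm\|_\infty\le nE(\varphi)$. Therefore

$$
\Big\|\int_0^tDr\,d\tau\Big\|_\infty\le2nE(\varphi)\quad\text{along every trajectory in }\mathcal R. \tag{8}
$$

By Zorn's lemma, $\mathcal R$ contains a minimal nonempty compact invariant set $K$. The points reachable from any $x\in K$ form a connected set whose closure is invariant. This closure equals $K$, so $K$ is connected.

**Lemma 3.1.** *There is a continuous map $V:K\to\mathbb R^{n-1}$ such that every trajectory in $K$ satisfies*

$$
V(x(t))-V(x(0))=\int_0^tDr\,d\tau. \tag{9}
$$

*Proof.* Fix $i$. For $x\in K$, define

$$
U^\pm(x)=\sup_{\theta,\ t\ge0}\ \pm\int_0^t(Dr)_i\,d\tau ,
$$

where the trajectory starts at $x$. These functions are bounded by (8). They are lower semicontinuous, being suprema of continuous functions. Concatenating trajectories gives

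$$
U^\pm(x(0))\ge\pm\int_0^t(Dr)_i\,d\tau+U^\pm(x(t)). \tag{10}
$$

Hence $U^++U^-$ does not increase along trajectories. The set where it attains its minimum is therefore nonempty, compact and invariant, so it equals $K$.

Thus $U^++U^-$ is constant, and both inequalities in (10) are equalities. Since $U^-$ is a constant minus $U^+$, it is also upper semicontinuous. Take $V_i=U^-$. ∎

Next, define locally Lipschitz functions on $\mathcal X$ by

$$
\gamma_i(x)=\frac{\varphi_i(x,aw_i,bw_{i+1})-\varphi_i(x,aw_i,aw_{i+1})}{(b-a)\,w_{i+1}} . \tag{11}
$$

**Lemma 3.2.** *For all $x\in K$, $r\in B(x)$ and $i\in\mathcal I_{n-1}$,*

$$
\varphi_i(x,r_i,r_{i+1})=\gamma_i(x)\,(r_{i+1}-r_i), \tag{12}
$$

*and $\gamma_i(x)\ne0$.*

*Proof.* Fix $x\in K$ and put $N=n-1$.

*Step 1: a local inverse of $V$.* The image under $D$ of the interior of $B(x)$ is open. So there are interior points $r^1,\dots,r^N$ of $B(x)$ for which $Dr^1,\dots,Dr^N$ are linearly independent.

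Starting from $x$, hold the rate vector at $r^1$ for time $t_1$, then at $r^2$ for time $t_2$, and so on. If $h>0$ is small and all $t_j\in(0,h)$, these rates remain in the moving box, so this is a trajectory. Its endpoint $X(t_1,\dots,t_N)\in K$ is Lipschitz in the $t_j$, and (9) gives

$$
V(X(t_1,\dots,t_N))=V(x)+\sum_jt_jDr^j .
$$

The right side is an affine bijection from $(0,h)^N$ onto a bounded open convex set $C$. Composing $X$ with its inverse gives a Lipschitz map $\Psi:C\to K$ with $V\circ\Psi=\mathrm{id}$. In particular, $\Psi$ is continuous and injective. By invariance of domain, $O=\Psi(C)$ is open in $\mathbb R^N$. Also $\Psi\circ V=\mathrm{id}$ on $O$, and $x$ lies in the closure of $O$.

*Step 2: linearity.* By Rademacher's theorem, $\Psi$ is differentiable at almost every $d\in C$. Take such a point, with Jacobian $A$, and let $p=\Psi(d)$. Start at $p$ with a constant rate vector $r$ in the interior of $B(p)$. For a short time the trajectory stays in $O$, so by (9) it equals $\Psi(d+tDr)$. Differentiation at $t=0$ yields

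$$
\varphi(p,r)=ADr .
$$

By continuity this holds for all $r\in B(p)$.

Since $\varphi_i$ reads only the rates $r_i$ and $r_{i+1}$, row $i$ of $AD$ vanishes outside columns $i$ and $i+1$. Its entries sum to zero because $D\mathbf 1=0$. It is therefore a multiple of row $i$ of $D$. As $D$ is surjective, $A$ is diagonal, and (11) gives $A_{ii}=\gamma_i(p)$. Thus (12) holds on a dense subset of $O$. By continuity it holds at $x$.

*Step 3: the gains do not vanish.* The Jacobian of the Lipschitz map $\Psi$ agrees almost everywhere with the continuous matrix $\operatorname{diag}(\gamma_i\circ\Psi)$. Hence $\Psi$ is $C^1$ with this Jacobian. Since $C$ is convex, $\Psi_i(d)=\psi_i(d_i)$ for a function $\psi_i$ on a bounded open interval, and $\psi_i'(d_i)=\gamma_i(\Psi(d))$.

Let $\Lambda$ be a Lipschitz constant of $\gamma_i$ on $K$. Changing only $d_i$ changes only coordinate $i$ of $\Psi$. Consequently $\psi_i'$ is locally Lipschitz, and

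$$
|\psi_i''|\le\Lambda|\psi_i'|\quad\text{almost everywhere}.
$$

Because $\Psi$ is injective, $\psi_i'$ is nonzero somewhere. By Gronwall's inequality, $|\psi_i'|$ is then bounded away from zero on the whole interval. So $|\gamma_i|$ is bounded away from zero on $O$, and $\gamma_i(x)\neq0$. ∎

**Lemma 3.3.** *All $\gamma_i$ are positive on $K$, and $K=\mathcal R$.*

*Proof.* Since $K$ is compact and connected, each $\gamma_i$ has a constant sign on $K$, and $|\gamma_i|\ge\gamma_{\min}$ there for some $\gamma_{\min}>0$. Put $h_i=\sin(\pi i/n)$, so that

$$
h_{i+1}-2h_i+h_{i-1}=-\nu h_i,\qquad \nu=2-2\cos(\pi/n)>0 .
$$

Let $M^+$ and $M^-$ be the maxima of $|\xi_i|/h_i$ over the bars with positive and with negative gain, respectively. An empty maximum is zero. Let $M=\max\{M^+,M^-\}$.

Apply the uniform density $\rho_0$. By (12), trajectories in $K$ obey

$$
\dot\xi_i=\rho_0\gamma_i(x)\,(\xi_{i+1}-2\xi_i+\xi_{i-1}).
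$$

If $|\xi_i|/h_i=M>0$, then $|\xi_{i\pm1}|\le Mh_{i\pm1}$ gives

$$
\operatorname{sign}(\xi_i)\,(\xi_{i+1}-2\xi_i+\xi_{i-1})\le-\nu Mh_i .
$$

With $c=\rho_0\gamma_{\min}\nu$, the right derivatives therefore satisfy

$$
\dot M^+\le-cM\ \text{ if }M^+=M>0,\qquad \dot M^-\ge cM\ \text{ if }M^-=M>0. \tag{13}
$$

Suppose that $M^-\ge M^+$ at some point of $K\setminus\{x^*\}$, and start there. While this inequality holds, $M=M^-$ increases. Whenever $M^-=M^+$, the difference $M^--M^+$ has a positive right derivative by (13). So the inequality persists, and $M$ grows exponentially. This contradicts the compactness of $K$. Hence

$$
M^-<M^+\quad\text{on }K\setminus\{x^*\}. \tag{14}
$$

By (13) and (14), $M\to0$ along every trajectory in $K$ under the uniform density. Thus $x^*\in K$, and invariance gives $K=\mathcal R$.

Finally, suppose that $\gamma_j<0$. Start at $x^*$ with a constant rate vector close to $\rho_0w^*\mathbf 1$ for which only coordinate $j$ of $Dr$ is nonzero. By (12), bar $j$ moves and the others do not. This gives a point of $K$ with $M^->0=M^+$, contrary to (14). ∎

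The last lemma is a standard heat kernel estimate, included with an explicit constant.

**Lemma 3.4.** *Let $L=D^{\mathsf T}D$. In the operator norm induced by $\|\cdot\|_1$,*
$$\int_0^\infty\|DLe^{-\tau L}\|\,d\tau\le15 .$$

*Proof.* Extend vectors on $\mathcal I_n$ to $2n$-periodic sequences by even reflection about $\frac12$ and $n+\frac12$. Then $e^{-\tau L}$ acts as convolution with

$$
p_\tau(k)=e^{-2\tau}I_k(2\tau)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\tau(1-\cos\vartheta)}\cos k\vartheta\,d\vartheta ,
$$

where $I_k$ is the modified Bessel function. This is a probability distribution on $\mathbb Z$ that decreases in $|k|$. Let $\nabla$ be the forward difference. From $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ we obtain

$$
\|\nabla p_\tau\|_1=2p_\tau(0)\le\min\big\{2,\sqrt{\pi/(4\tau)}\big\}.
$$

Over one period, the extension doubles the $\ell^1$ norm of both a vector and its difference. Young's inequality therefore gives

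$$
\|DLe^{-\tau L}\|\le\|\nabla^3p_\tau\|_1\le\|\nabla p_{\tau/3}\|_1^3\le\min\big\{8,(3\pi/(4\tau))^{3/2}\big\}.
$$

The integral of the right side is $9\pi/2<15$. ∎

We can now describe the memoryless laws whose error does not accumulate.

**Theorem 3.1 (Rigidity).** *An admissible memoryless law has finite worst-case error if and only if there is a continuous map $V$ on its reachable set $\mathcal R$ such that*

$$
m_{i+1}(t)-m_i(t)=V_i(x(t))
$$

*for all densities, all $t$ and all $i\in\mathcal I_{n-1}$. In that case there are positive Lipschitz functions $\gamma_i$ on $\mathcal R$ with*

$$
\varphi_i(x,r_i,r_{i+1})=\gamma_i(x)\,(r_{i+1}-r_i),\qquad x\in\mathcal R,\ r\in B(x).
$$

*Proof.* If the error is finite, apply Lemmas 3.1–3.3 and normalize $V(x^*)=0$. Conversely, a continuous $V$ is bounded on the compact set $\mathcal R$, and $z_i\le\|Dm\|_1$. ∎

Such a law stores the imbalance in the positions of its bars. It cannot saturate on $\mathcal R$, so the speed limit becomes a limit on its gains. This gives the main lower bound.

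**Theorem 3.2.** *Every admissible memoryless law satisfies $E(\varphi)\ge Q/41$.*

*Proof.* We may assume $E(\varphi)<\infty$, so that Theorem 3.1 applies.

We first bound the gains. At $x\in\mathcal R$, take the rate vectors given by $\theta=(a,b,a,\dots)$ and $\theta=(b,a,b,\dots)$. Their values of $(Dr)_i$ differ by $\pm(b-a)(w_i+w_{i+1})$. By (7) and the triangle inequality,

$$
(b-a)\sum_{i=1}^{n-1}\gamma_i(x)\,(w_i+w_{i+1})\le2ns. \tag{15}
$$

Next we construct a density that drives the bars along a straight segment. Fix $0<\beta<\delta$, and let

$$
\hat\xi_i=\beta w^*k_i,\qquad x^\lambda=x^*+\lambda\hat\xi,\qquad 0\le\lambda\le1 .
$$

All widths at $x^\lambda$ lie between $(1-\lambda\beta)w^*$ and $(1+\lambda\beta)w^*$. Since $\beta<\delta$, there is a number $c$ with $a(1+\beta)w^*<c<b(1-\beta)w^*$. Define a bounded, locally Lipschitz map $\tilde r$ on $\mathcal X$ by

$$
\tilde r_1=0,\qquad (D\tilde r(x))_i=\frac{\hat\xi_i}{\max\{\gamma_i(x),\gamma_{\min}\}} .
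$$

For small $\eta>0$, the vector $r(x)=c\mathbf 1+\eta\tilde r(x)$ belongs to $B(x)$ throughout a neighborhood of the segment. While the solution of $\dot x=\varphi(x,r(x))$ from $x^*$ is in this neighborhood, it is a trajectory. It then lies in $\mathcal R$, where (12) gives $\dot x=\eta\hat\xi$. So it follows the segment and reaches its end at time $l=1/\eta$.

At that time $(Dm)_i=\int_0^1\hat\xi_i/\gamma_i(x^\lambda)\,d\lambda$. Using $z_n=\sum_i\frac in(Dm)_i$ and $i\ge k_i$, and then the Cauchy–Schwarz inequality, we get

$$
z_n(l)\ge\frac{\beta W}{n^2}\int_0^1\sum_i\frac{k_i^2}{\gamma_i(x^\lambda)}\,d\lambda
\ge\frac{\beta W}{n^2}\int_0^1\frac{\big(\sum_ik_i\big)^2}{\sum_i\gamma_i(x^\lambda)}\,d\lambda .
$$

By (15),
$$\sum_i\gamma_i(x^\lambda)\le \frac{n^2s}{(b-a)W(1-\lambda\beta)} .$$
Together with (6), this yields

$$
z_n(l)\ge\frac4{81}\,\frac{\beta(b-a)W^2}{s}\int_0^1(1-\lambda\beta)\,d\lambda\ge\frac2{81}\,\frac{\beta(b-a)W^2}{s}.
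$$

Letting $\beta\to\delta$ gives $E(\varphi)\ge2Q/81\ge Q/41$. ∎

The next theorem shows that this bound has the right order in every parameter.

**Theorem 3.3.** *With $\gamma=ns/\big(9(b-a)W\big)$, the memoryless law (3) is admissible and has worst-case error at most $14Q$.*

*Proof.* Under (3), $\dot w=-\gamma Lr$.

*Separation.* As long as the widths are positive,

$$
\dot w_i\ge\gamma\Big(a\sum_{|j-i|=1}w_j-2bw_i\Big)=:(Aw)_i .
$$

The matrix $A$ is irreducible with nonnegative off-diagonal entries. Hence $w(t+\tau)\ge e^{\tau A}w(t)$ componentwise, and $e^A$ has positive entries. For $t\le1$ this gives $w_i\ge e^{-2\gamma b}w^*$. For $t\ge1$ it gives $w_i\ge W\min_{j,k}(e^A)_{jk}$. So the solution exists for all time and has a uniform margin.

*Speed.* By (5) and variation of constants,

$$
w(t)=w^*\mathbf 1-\gamma\int_0^tLe^{-\gamma\rho_0(t-\tau)L}g(\tau)\,d\tau .
$$

Lemma 3.4 gives $\rho_0\|Dw\|_1\le15g_0$. Therefore $\|Dr\|_1\le17g_0\le9(b-a)W$, and (2) holds.

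*Error.* Integrating (3) gives $\xi=\gamma Dm$, so $\max_iz_i\le\|\xi\|_1/\gamma$. Put $\zeta_i=w_i-w^*=\xi_i-\xi_{i-1}$ and $\theta_i=r_i/w_i$. Summation by parts and $\sum_i\zeta_i=0$ give

$$
\begin{aligned}
\frac1{2\gamma}\frac d{dt}\|\xi\|_2^2
&=-\sum_i\theta_i\zeta_i^2-w^*\sum_i(\theta_i-\rho_0)\zeta_i\\
&\le-a\|\zeta\|_2^2+\tfrac12(b-a)w^*\sqrt n\,\|\zeta\|_2 .
\end{aligned}
$$

The discrete Poincaré inequality states that $\|\zeta\|_2\ge2\sin\frac\pi{2n}\,\|\xi\|_2\ge\frac2n\|\xi\|_2$. So $\|\xi\|_2$ decreases whenever it exceeds $\sqrt n\,W(b-a)/(4a)$. As $\xi(0)=0$, it never exceeds this value. Since also $|\xi_i|\le W$,

$$
\|\xi\|_1\le nW\min\Big\{\frac{\delta}{2(1-\delta)},1\Big\}\le\tfrac32\,\delta nW .
$$

Dividing by $\gamma$ gives $\max_iz_i\le13.5\,Q$. ∎

It remains to find the optimal error when memory is available.

**Theorem 3.4.** *Every admissible law has worst-case error at least $Q/(81n)$. For suitable $\alpha$ and $\kappa$, the law (4) is admissible and has worst-case error at most $2Q/n$.*

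*Proof.* Let $Z_i=\sum_{j\le i}z_j$, so that $Z_0=Z_n=0$.

*Lower bound.* Take $\rho=a$ for $x<W/2$ and $\rho=b$ otherwise, and let $F(x)=\int_0^x\rho$. Then

$$
-\dot Z_i=\tfrac inF(W)-F(x_i)\ge\tfrac12(b-a)w^*k_i-b|\xi_i| .
$$

By (2) and (6), $-\sum_i\dot Z_i\ge(b-a)nW/9-bnst$. At $l=(b-a)W/(9bs)$ we obtain

$$
\frac{(b-a)^2nW^2}{162\,bs}\le-\sum_iZ_i=\sum_{i=1}^{n-1}\sum_{j>i}z_j\le\frac{n^2}2\max_jz_j .
$$

Hence $\max_jz_j\ge Q/(81n)$.

*Upper bound.* At $\alpha=2g_0/s$, the quantity $\alpha w^*(b-a)/b$ equals $(a+b)Q/(bn)$, which is less than $2Q/n$. So we can fix $\alpha$ slightly above $2g_0/s$, and then take $\kappa$ so large that $\mu=n^2/(8\kappa)$ satisfies

$$
2g_0+\frac{2\rho_0\mu}\alpha<\alpha s,\qquad
\frac{4\mu}\alpha<\frac{aw^*}b,\qquad
2\mu+\frac{\alpha w^*(b-a)}b\le\frac{2Q}n . \tag{16}
$$

Put $P_i=Z_i+\alpha\xi_i$. Then $P_0=P_n=0$ and

$$
P_i-P_{i-1}=z_i+\alpha(w_i-w^*),\qquad q_{i+1}-q_i=P_{i+1}-2P_i+P_{i-1}. \tag{17}
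$$

We claim that, as long as the solution stays in $\mathcal X$,

$$
|P_i|<\frac{i(n-i)}{2\kappa}\le\mu,\qquad i\in\mathcal I_{n-1}. \tag{18}
$$

This holds at $t=0$. Suppose that it first fails at $t_1$. By (5),
$$\dot Z_i=\rho_0\xi_i+\sum_{j\le i}g_j-\frac in\sum_jg_j .$$
Since $\xi_i=(P_i-Z_i)/\alpha$, on $[0,t_1]$ we have

$$
\Big|\dot Z_i+\frac{\rho_0}\alpha Z_i\Big|\le g_0+\frac{\rho_0\mu}\alpha .
$$

As $Z_i(0)=0$, the same bound holds for $\rho_0|Z_i|/\alpha$. Hence $|\dot Z_i|\le2g_0+2\rho_0\mu/\alpha<\alpha s$.

Suppose that $P_i(t_1)=i(n-i)/(2\kappa)$. Then (17) gives $q_{i+1}-q_i\le-1/\kappa$, so $u_i(t_1)=-s$. Since $u_i$ is continuous, $\dot P_i=\dot Z_i+\alpha u_i<0$ almost everywhere just before $t_1$. Thus $P_i$ exceeded its bound earlier, a contradiction. The opposite sign is symmetric, and (18) follows.

By (17) and (18), $|z_i+\alpha(w_i-w^*)|\le2\mu$. Therefore

$$
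\dot z_i\le bw_i-aw^*\le(b-a)w^*+\frac b\alpha(2\mu-z_i).
$$

It follows that $z_i\le2\mu+\alpha w^*(b-a)/b\le2Q/n$. In turn, $w_i\ge aw^*/b-4\mu/\alpha$, which is positive by (16). So the solution exists for all time with a uniform margin. Finally, (2) holds because $|u_i|\le s$. ∎

Theorems 3.2–3.4 combine as follows.

**Corollary 3.1.** *For the admissible laws of Section 2, all $n\ge2$, all $0<a<b$ and all $W,s>0$,*

$$
\frac Q{41}\le E_0\le14\,Q,\qquad \frac Q{81\,n}\le E_{\rm mem}\le\frac{2Q}n .
$$

*In particular, $n/82\le E_0/E_{\rm mem}\le1134\,n$.*

**Remark 3.1.** Suppose that (2) is replaced by the stronger limit $|u_i|\le s$ for every bar. Theorem 3.2 still applies, and (4) obeys this limit. So memory again gains a factor of at least $n/82$. We have not determined the order of the memoryless optimum under this limit.

**Remark 3.2.** Global communication can replace memory. The rule $u_i=-\dot Z_i/\alpha$ uses only the current rates, but those of all agents. It gives $P\equiv0$, and the proof of Theorem 3.4 with $\mu=0$ yields $|u_i|\le s$, a positive margin and error at most $2Q/n$. The locality assumption in Theorem 3.2 therefore cannot be dropped.

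**Remark 3.3.** For vertical speed $v$, replace $s$ by $s/v$ in $Q$. Suppose that the bars have length $\epsilon>0$, while $r_i$ and $m_i$ are still measured at and below their lower ends. The final strip then adds between $0$ and $\epsilon bW$ to each workload, so each bound on $\sigma\Delta T$ changes by at most $\epsilon bW$. Theorems 3.1 and 3.2 do not cover laws that use the density ahead of the lower ends.

## 4 Numerical Examples

Two examples, computed in closed form, illustrate Theorem 3.1. We take the width and density bounds of the simulation in [5], namely $W=5$, $a=1$ and $b=2$, and we let $n=2$.

First let $u_1=r_2-r_1$. The reachable set is $[5/3,10/3]$, and $m_2-m_1=x_1-5/2$ for every density. Hence $\sigma\Delta T\le5/12$, however long the region is. Here $|u_1|\le5$, so the law is admissible with $s=5/2$, and its worst-case error is $Q/8$.

Now let $u_1=\operatorname{sat}(r_2-r_1)$. The bar stays in the same interval, but the law is no longer linear in the rates. Theorem 3.1 therefore implies that its error is unbounded. Indeed, for $x_1\in[2.5,2.6]$ the density can give $r_2-r_1$ any value in $[-2,2]$. Apply the value $2$ for time $0.1$ and then the value $-1$ for time $0.1$. The bar moves from $2.5$ to $2.6$ and back, while $m_2-m_1$ increases by $0.1$. Repeating this cycle gives $\sigma\Delta T=l/4$ whenever $l$ is a multiple of $0.2$.

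## 5 Conclusions

This paper compared sweep coverage of a rectangle with and without workload memory. The comparison covers time-invariant, locally Lipschitz laws that read two adjacent subregions, keep zero-length bars apart and have limited mean lateral speed. A memoryless law can avoid error accumulation, but only by being linear in the workload rates and recording the imbalance in its bar positions. Its worst-case time error is then at best of order $Q/\sigma$, whereas memory achieves the optimal order $Q/(n\sigma)$. The memoryless optimum remains open under a separate speed limit for each bar, and for laws that look ahead, use a clock, or read a fixed number of subregions greater than two.
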